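# An Elementary Proof of the Convex Reduction of Linear Control over SNR-Constrained Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johannesson, Rantzer and Bernhardsson showed that the design of a linear time-invariant (LTI) encoder and decoder, for control over a scalar channel with colored noise and a signal-to-noise ratio (SNR) constraint, reduces to a convex problem in the Youla parameter. Their theorem concerns designs where the product of the encoder and the decoder is rational. It assumes a strictly proper path from control to measurement, and noise and performance weights without zeros or poles on the unit circle.

This paper gives a shorter proof under the same assumptions. One completion of squares yields the lower bound and the optimality condition, and its multiplier yields convexity. The encoder is written explicitly as the square root of a rational function, so that stability is checked by locating poles. It also follows that every feasible Youla parameter is realized exactly, even when its controller has poles on the unit circle.

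**Index Terms:** control over noisy channels, networked control systems, signal-to-noise ratio, spectral factorization, Youla parametrization.

## I. Introduction

When a sensor and an actuator communicate over a noisy channel, the controller is split into an encoder $C$ and a decoder $D$. The response to plant disturbances depends only on the product $K=DC$. The transmitted power and the effect of the channel noise depend also on how $K$ is split, and the design problem is not convex in $(C,D)$.

Johannesson, Rantzer and Bernhardsson [1] proved that the problem becomes convex once $K$ is split optimally and expressed in the Youla parameter. The optimal factors are in general irrational, and [1] treats them with the function theory of the Hardy and Smirnov classes. The starting point here is that their squares are rational.

### A. Main Result and Outline

The main theorem of [1] is proved in full as Theorem 1 below, under the assumptions of [1], which are listed in Section III. The accompanying stabilizability criterion and convexity theorem are proved as well. No result of [1] is used.

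The proof has two ingredients. The first is the identity

$$J=\varphi(Q)+\|q-\lambda p\|_2^2+\lambda^2(\sigma^2-P).$$

Here $J$ is the cost, $\varphi$ is the functional of [1], $P\le\sigma^2$ is the power constraint, and $p,q$ are weighted magnitudes of the encoder and the decoder. The identity shows that $J\ge\varphi(Q)$ and tells when equality holds.

The second ingredient is that the equality condition prescribes $|C|^4$ as a rational function. The Fejér–Riesz theorem then gives a rational $C^2$. The closed loop is stable because two rational functions have no poles on or outside the unit circle.

This argument is unaffected by poles of $K$ on the unit circle, which the construction in [1] must first remove. A perturbation is needed only for the clause of the theorem that places $(C,D)$ in $\mathcal H_2\times\mathcal L_2$. There it suffices to replace $K(z)$ by $K(rz)$.

Sections II and III give the notation and the problem. Section IV contains the proof and Section V an example. Section VI concludes, and the perturbation is treated in the Appendix.

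### B. Previous Research

Stabilization under an SNR constraint was characterized in [2]. For a white noise channel with feedback, Silva, Derpich and Østergaard reduced the performance problem to a convex one [3]; see also [4]. Convexity of a closely related functional was proved by Derpich and Østergaard [5].

The closest work is [1] and its open-loop counterpart [6]. The functional $\varphi$, the formula for $|C|$ and the strategy of fixing $DC$ first are taken from these papers. Square-root rules for dividing a filter between transmitter and receiver go back at least to Costas [7]. A Lagrange multiplier and a completion of squares are used for the vector case in [6]. Writing a quotient as a maximum of quadratics, as in Theorem 2, is the idea of [1, Lemma 5], where it is applied to sampled functions. The Youla parametrization is classical [8], and radial displacement of roots on the unit circle is a common device, used for instance in [4].

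No simpler proof of the theorem than that of [1] appears to have been published. The two proofs compare as follows.

| Step | Proof in [1] | Present proof |
|---|---|---|
| Lower bound | Nested infima, factorization of two weights, Cauchy–Schwarz | One identity |
| Encoder | Log-integrability and factorization of general spectra | Square root of a Fejér–Riesz factor |
| Stability | Division by outer functions in the Smirnov class | Poles of two rational functions |
| Poles on the circle | Implicit function theorem, one zero at a time | Harmless for the infimum; one dilation for the $\mathcal H_2\times\mathcal L_2$ clause |
| Convexity | Auxiliary functional, Riemann sums and a relaxation | A convex integrand |

## II. Notation

The unit circle is $\mathbb T$, and $\Omega=\{|z|>1\}\cup\{\infty\}$. The mean of $f$ over $\mathbb T$ is written $\int f$. The Frobenius norm is $|\cdot|$, and $\|f\|_k=(\int|f|^k)^{1/k}$ for $k=1,2$. The norm $\|\cdot\|_1$ is applied only to matrices of rank at most one, where it agrees with the trace norm version in [1]. Relations on $\mathbb T$ hold almost everywhere.

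The Lebesgue spaces on $\mathbb T$ are $\mathcal L_k$, and the Hardy spaces on $\Omega$ are $\mathcal H_k$. The proper real rational functions form $\mathcal R$. Those without poles on $\mathbb T$ form $\mathcal{RL}_1$, and those without poles in $\Omega\cup\mathbb T$ form $\mathcal{RH}_\infty=\mathcal R\cap\mathcal H_2$.

A function on $\Omega$ is *outer* if it has the form

$$f(z)=\eta\exp\left(\frac1{2\pi}\int_{-\pi}^{\pi}\frac{z+e^{i\omega}}{z-e^{i\omega}}\log|f(e^{i\omega})|\,d\omega\right),\qquad|\eta|=1,$$

with $\log|f|\in\mathcal L_1$ [9]. By this definition, products and real powers of outer functions are outer, and $|f|$ on $\mathbb T$ determines $f$ up to $\eta$. The function $1-\zeta z^{-1}$ is outer for $|\zeta|\le1$, as the series for the logarithm shows.

The only factorization result needed is the following [10].

*Fejér–Riesz theorem.* A nonzero trigonometric polynomial with real coefficients that is nonnegative on $\mathbb T$ equals $|\kappa\prod_j(1-\zeta_jz^{-1})|^2$ on $\mathbb T$. Here $\kappa>0$, $|\zeta_j|\le1$, and the product is finite and has real coefficients.

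## III. Problem Formulation

The setting is that of [1]. The plant and the link are

$$\begin{bmatrix}z\\y\end{bmatrix}=\begin{bmatrix}G_{zv}&G_{zu}\\G_{yv}&G_{yu}\end{bmatrix}\begin{bmatrix}v\\u\end{bmatrix},\qquad t=Cy,\qquad u=D(t+Hw),$$

where $v$ and $w$ are independent normalized white noises. Only $v$ and $z$ may be vectors. The following is assumed throughout.

1. The plant is proper and real rational, with a realization that is stabilizable from $u$ and detectable from $y$.
2. $G_{yu}$ is strictly proper and not identically zero. (The latter is implicit in [1], whose formulas divide by $G_{yu}$.)
3. $H\in\mathcal{RH}_\infty$, and $|H|$, $|G_{zu}|$ and $|G_{yv}|$ have no zeros or poles on $\mathbb T$.
4. The power bound $\sigma^2$ is positive. It equals the SNR when $\|H\|_2=1$.

Write

$$K=DC,\qquad S=(1-KG_{yu})^{-1},\qquad\Gamma=G_{zu}G_{yv}.$$

Then $|\Gamma|=|G_{zu}||G_{yv}|$ is bounded on $\mathbb T$. So is $G_{zv}$, since an observer-based controller makes both $KS$ and $G_{zv}+KS\Gamma$ stable.

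The variances of $z$ and $t$ are

$$J(C,D)=\|G_{zv}+KS\Gamma\|_2^2+\|DSHG_{zu}\|_2^2,$$

$$P(C,D)=\|CSG_{yv}\|_2^2+\|KSHG_{yu}\|_2^2.$$

As in [1], internal stability means that

$$T=S\begin{bmatrix}KG_{yu}&G_{yu}&DG_{yu}\\C&CG_{yu}&KG_{yu}\\K&KG_{yu}&D\end{bmatrix}\in\mathcal H_2.$$

The problem is to minimize $J$ over

$$\Theta_{C,D}=\{(C,D):\ DC\in\mathcal R,\ P(C,D)\le\sigma^2,\ T\in\mathcal H_2\}.$$

The filters $C$ and $D$ need not be rational or stable on their own. An infimum over the empty set is $+\infty$.

## IV. Optimal Linear Control

The stabilizing pairs are described first. The best pair with a given product is then found, and the theorems follow.

### A. Internal Stability

Fix $M,N,U,V\in\mathcal{RH}_\infty$ with $G_{yu}=N/M$ and $VM+UN=1$. For $Q\in\mathcal{RH}_\infty$, put

$$X=MQ-U,\qquad Y=NQ+V.$$

Substitution shows that $Q\mapsto(X,Y)$ is a bijection onto the solutions in $\mathcal{RH}_\infty$ of

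$$MY-NX=1,\tag{1}$$

with inverse $Q=VX+UY$. Since $N(\infty)=0$, (1) gives $M(\infty)Y(\infty)=1$. Hence $K=X/Y$ belongs to $\mathcal R$. It will be called the controller of $Q$. By (1),

$$Y=(M-NK)^{-1},\qquad X=KY,\qquad S=MY,\tag{2}$$

so $K$ determines $Q$.

**Lemma 1.** *Suppose $K=DC\in\mathcal R$. Then $T\in\mathcal H_2$ if and only if $K$ is the controller of some $Q\in\mathcal{RH}_\infty$ and $CY,DY\in\mathcal H_2$.*

*Proof.* For any $K\in\mathcal R$, the first two formulas in (2) define $X,Y\in\mathcal R$ that satisfy (1) and $S=MY$. Thus $K$ is the controller of some $Q$ exactly when these $X,Y$ lie in $\mathcal H_2$. Moreover,

$$T=\begin{bmatrix}NX&NY&NDY\\MCY&NCY&MY-1\\MX&NX&MDY\end{bmatrix}.$$

So $T\in\mathcal H_2$ means that $Mf,Nf\in\mathcal H_2$ for each $f\in\{X,Y,CY,DY\}$. Since $f=V(Mf)+U(Nf)$, this holds exactly when all four functions lie in $\mathcal H_2$. ∎

As $Y(\infty)\ne0$, the lemma also shows that feasible $C$ and $D$ are causal.

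### B. Optimal Factorization

The functional of [1] is built from

$$A=M^2\Gamma,\qquad B=M^2N^{-1}V\Gamma,\qquad L=G_{zv}-MN^{-1}\Gamma,$$

$$E=MNH,\qquad F=(MV-1)H.$$

For $Q\in\mathcal{RH}_\infty$, abbreviate

$$a=AQ+B,\qquad e=EQ+F,\qquad\alpha=\sigma^2-\|e\|_2^2,\qquad\beta=\|ae\|_1.$$

The functional and its domain are

$$\varphi(Q)=\|L+a\|_2^2+\frac{\beta^2}{\alpha},\qquad\Theta_Q=\{Q\in\mathcal{RH}_\infty:\alpha>0\}.$$

Let $K$ be the controller of $Q$. Since $a=M^2N^{-1}Y\Gamma$ and $e=(MY-1)H$, equations (1) and (2) give

$$\begin{aligned}L+a&=G_{zv}+MX\Gamma=G_{zv}+KS\Gamma,\\ e&=NXH=KSHG_{yu},\\ ae&=M^2XYH\Gamma=KS^2H\Gamma.\end{aligned}\tag{3}$$

These three functions are bounded on $\mathbb T$. Also, $a\ne0$ almost everywhere, and $\beta>0$ if and only if $K\ne0$.

For a stabilizing pair with $DC=K$, define the $\mathcal L_2$ functions

$$p=|CSG_{yv}|,\qquad q=|DSHG_{zu}|.$$

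By (3),

$$J=\|L+a\|_2^2+\|q\|_2^2,\qquad\sigma^2-P=\alpha-\|p\|_2^2,\qquad pq=|ae|.\tag{4}$$

**Lemma 2.** *Suppose $Q\in\Theta_Q$ has controller $K=DC$ and that $T\in\mathcal H_2$. With $\lambda=\beta/\alpha$,*

$$J(C,D)=\varphi(Q)+\|q-\lambda p\|_2^2+\lambda^2\bigl(\sigma^2-P(C,D)\bigr).\tag{5}$$

*Proof.* By (4), $\int pq=\beta$, and the last two terms of (5) add up to

$$\|q\|_2^2-2\lambda\beta+\lambda^2\alpha=\|q\|_2^2-\beta^2/\alpha.$$

Adding $\varphi(Q)$ gives $J$. ∎

It remains to find a stabilizing pair with $q=\lambda p$. Let $W=|H||G_{zu}|/|G_{yv}|$, and note that $W$ and $1/W$ are bounded on $\mathbb T$.

**Lemma 3 (Optimal Factorization).** *Suppose $Q\in\Theta_Q$ has controller $K\ne0$, and let $\lambda=\beta/\alpha$. Then there is an outer function $C$ with*

$$|C|^2=W|K|/\lambda\quad\text{on }\mathbb T.\tag{6}$$

*For every such $C$ and $D=K/C$, the pair $(C,D)$ belongs to $\Theta_{C,D}$ and $J(C,D)=\varphi(Q)$. If $K\in\mathcal{RL}_1$, then also $C\in\mathcal H_\infty$ and $D\in\mathcal L_\infty$.*

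*Proof.* After clearing denominators, $(W|K|/\lambda)^2$ is a quotient of two nonzero, nonnegative trigonometric polynomials with real coefficients. Applying the Fejér–Riesz theorem to both gives a real rational function

$$\Phi(z)=\kappa\prod_j(1-\zeta_jz^{-1})^{m_j},\qquad\kappa>0,\quad|\zeta_j|\le1,\quad m_j=\pm1,$$

with $|\Phi|=W|K|/\lambda$ on $\mathbb T$. Each $1-\zeta_jz^{-1}$ has positive real part in $\Omega$. Using principal branches, set

$$C(z)=\sqrt\kappa\prod_j(1-\zeta_jz^{-1})^{m_j/2}.\tag{7}$$

This function is analytic and zero-free in $\Omega$, is outer, has a real impulse response and satisfies (6). Any other outer solution is $\eta C$ with $|\eta|=1$, and $\eta$ affects none of the claims.

The functions $CY$ and $DY=X/C$ are analytic in $\Omega$. Their squares $\Phi Y^2$ and $X^2/\Phi$ are rational, and on $\mathbb T$

$$|\Phi Y^2|=W|XY|/\lambda,\qquad|X^2/\Phi|=\lambda|XY|/W.$$

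Both moduli are bounded, so the squares have no poles on $\mathbb T$ either. Hence $CY,DY\in\mathcal H_\infty$, and $T\in\mathcal H_2$ by Lemma 1.

Next, (6) gives $q/p=W|K|/|C|^2=\lambda$. Therefore

$$\lambda\alpha=\beta=\int pq=\lambda\|p\|_2^2,$$

and $P=\sigma^2$ by (4). The pair is thus feasible, and (5) gives $J=\varphi(Q)$.

Finally, suppose $K\in\mathcal{RL}_1$. Then $C^2=\Phi$ has no poles in $\Omega\cup\mathbb T$, and $|D|^2=\lambda|K|/W$ is bounded on $\mathbb T$. ∎

*Remark 1.* If $K$ has a pole on $\mathbb T$, then (6) rules out $C\in\mathcal H_2$. The loop is stable nevertheless, because $Y$ vanishes at that pole.

### C. Equivalent Convex Problem

The next lemma serves only to obtain an encoder in $\mathcal H_2$ and a decoder in $\mathcal L_2$. It is proved in the Appendix.

**Lemma 4.** *For every $Q\in\Theta_Q$ and $\varepsilon>0$, some $\hat Q\in\Theta_Q$ has its controller in $\mathcal{RL}_1$ and satisfies $\varphi(\hat Q)<\varphi(Q)+\varepsilon$.*

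Parts (a) and (b) below make up [1, Theorem 1]. Part (c) sharpens it.

**Theorem 1.** *Under assumptions 1–4, the following statements hold.*

*(a) The two problems have the same value:*

$$\inf_{(C,D)\in\Theta_{C,D}}J(C,D)=\inf_{Q\in\Theta_Q}\varphi(Q).$$

*(b) Let $Q\in\Theta_Q$ and $\varepsilon>0$. Take any $\hat Q$ as in Lemma 4, and let $K=(M\hat Q-U)/(N\hat Q+V)$. If $K\ne0$, there is an outer $C\in\mathcal H_2$ with $D=K/C\in\mathcal L_2$ and*

$$|C|^2=\frac{\sigma^2-\|KSHG_{yu}\|_2^2}{\|KS^2HG_{zu}G_{yv}\|_1}\sqrt{\frac{G_{zu}^*G_{zu}}{G_{yv}G_{yv}^*}}\;|KH|\quad\text{on }\mathbb T.\tag{8}$$

*If $K=0$, take $C=D=0$. Every such pair belongs to $\Theta_{C,D}$ and satisfies $J(C,D)<\varphi(Q)+\varepsilon$.*

*(c) For every $Q\in\Theta_Q$, with controller $K$,*

$$\varphi(Q)=\min\{J(C,D):(C,D)\in\Theta_{C,D},\ DC=K\}.$$

*Proof.* Let $(C,D)\in\Theta_{C,D}$, and take $Q$ from Lemma 1. By (4), $\alpha\ge\|p\|_2^2$. If $\alpha=0$, then $p=0$, so $ae=0$ and $e=0$. This gives $\alpha=\sigma^2>0$, a contradiction. Hence $Q\in\Theta_Q$, and (5) shows that $J(C,D)\ge\varphi(Q)$.

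Conversely, let $Q\in\Theta_Q$ have controller $K$. If $K\ne0$, Lemma 3 provides a feasible pair with product $K$ and cost $\varphi(Q)$. If $K=0$, the pair $(0,0)$ is stabilizing by Lemma 1, and it has $P=0$ and $J=\|G_{zv}\|_2^2=\varphi(Q)$. This proves (a) and (c).

For (b), apply the preceding paragraph to $\hat Q$. By (3), condition (8) is the same as (6). Since $K\in\mathcal{RL}_1$, Lemma 3 gives $(C,D)\in\mathcal H_\infty\times\mathcal L_\infty\subset\mathcal H_2\times\mathcal L_2$ when $K\neq0$. In both cases every pair described in (b) is feasible, with cost $\varphi(\hat Q)<\varphi(Q)+\varepsilon$. ∎

The proof shows that $\Theta_{C,D}$ is nonempty exactly when $\Theta_Q$ is, which is the stabilizability criterion of [1].

**Corollary 1.** *Under assumptions 1–4, a feasible pair exists if and only if $\|(MNQ+MV-1)H\|_2^2<\sigma^2$ for some $Q\in\mathcal{RH}_\infty$.*

Convexity is obtained by letting the multiplier of Lemma 2 vary.

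**Theorem 2.** *Under assumptions 1–4, the set $\Theta_Q$ is convex and $\varphi$ is convex on it.*

*Proof.* The set is convex because $e$ is affine in $Q$. For $\alpha>0$ and $\beta\geq 0$, one has $\beta^2/\alpha=\max_{\lambda\ge0}(2\lambda\beta-\lambda^2\alpha)$. Hence

$$\varphi(Q)=\max_{\lambda\ge0}\left[\int\Bigl(|L+a|^2+2\lambda|ae|+\lambda^2|e|^2\Bigr)-\lambda^2\sigma^2\right].$$

The integrand is bounded by (3). Outside the finitely many zeros of $N$ on $\mathbb T$, it equals

$$\bigl(|a|+\lambda|e|\bigr)^2+2\operatorname{Re}\operatorname{tr}(L^*a)+|L|^2.$$

At each such point, the first term is the square of a nonnegative convex function of $Q$, and the rest is affine in $Q$. Integration and maximization preserve convexity. ∎

*Remark 2.* The convexity proof in [1] integrates $|a|^2$ and $|L|^2$ separately. Both integrals diverge when $G_{yu}$ has a zero on $\mathbb T$, which the assumptions allow. The pointwise argument covers this case too.

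## V. Example

This example illustrates Theorem 1(c) for a controller with a pole on $\mathbb T$. Let all four blocks of the plant equal $z^{-1}$, with $H=1$ and $\sigma^2>1$. Take $M=V=1$, $N=z^{-1}$ and $U=0$. The parameter $Q=-1$ gives the integrating controller $K=-1/(1-z^{-1})$, with

$$Y=1-z^{-1},\qquad\alpha=\sigma^2-1,\qquad\beta=\|1-z^{-1}\|_1=4/\pi.$$

With $\lambda=\beta/\alpha$, formula (7) becomes

$$C=\lambda^{-1/2}(1-z^{-1})^{-1/2},\qquad D=-\lambda C.$$

Neither filter is in $\mathcal L_2$. However, $CY$ and $DY$ are multiples of the bounded function $(1-z^{-1})^{1/2}$, so the loop is internally stable. Direct evaluation gives

$$P=\frac\beta\lambda+1=\sigma^2,\qquad J=2+\lambda\beta=2+\frac{16}{\pi^2(\sigma^2-1)}=\varphi(-1).$$

## VI. Conclusion

The reduction of [1] has been derived from the Bezout identity, a completion of squares and the Fejér–Riesz theorem. The optimal encoder for a given nonzero rational controller is the explicit product (7), and $\varphi(Q)$ is attained for every feasible $Q$. As in [1], the infimum over rational $Q$ is not claimed to be attained.

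The square root construction relies on the channel being scalar. Vector channels would need a different argument.

## Appendix

*Proof of Lemma 4.* Let $K=X/Y$ be the controller of $Q$. For $r>1$, put

$$X_r(z)=X(rz),\qquad Y_r(z)=Y(rz),\qquad\Delta_r=MY_r-NX_r.$$

As $r\downarrow1$, these functions tend uniformly on $\Omega\cup\mathbb T$ to $X$, $Y$ and $1$. For $r$ near $1$, the pair $(X_r/\Delta_r,\,Y_r/\Delta_r)$ is therefore a solution of (1) in $\mathcal{RH}_\infty$. Its parameter $Q_r=(VX_r+UY_r)/\Delta_r$ has controller $K(rz)$.

By (3), the functions $L+a$, $e$ and $ae$ belonging to $Q_r$ converge uniformly on $\mathbb T$ to those belonging to $Q$. Hence $Q_r\in\Theta_Q$ for $r$ near $1$, and $\varphi(Q_r)\to\varphi(Q)$. Finally, $K(rz)$ has a pole on $\mathbb T$ only when $r$ is the modulus of one of the finitely many poles of $K$. Thus $\hat Q=Q_r$ has the required properties for every $r>1$ sufficiently close to $1$. ∎
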